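# Debiasing Nonlinear Reward Models from Finitely Many Labelers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models inherit the biases of the people who label their training data. Ng et al. (2025) proposed to remove unknown biases by learning the latent variables that all labelers share. They proved these variables identifiable when rewards are linear, the labelers form a continuum, and the sparsity levels are known. In this work, we treat their general model, with finitely many labelers and nonlinear rewards. For generic rewards and non-nested supports, we give a necessary and sufficient combinatorial condition for the bias-free latent variables to be identifiable. The learner needs no surrogate and no knowledge of the latent dimension, the supports or their sizes. Nonlinearity turns out to help: $n+1$ labelers can suffice for $n$ latent variables in cases where linear rewards require order $n^2$. We extend the identifiability result to pooled, anonymous pairwise comparisons. We also show that the spurious content of the learned representation is, in probability, at most proportional to the error in fitting the rewards.

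## 1 Introduction

Large language models are commonly aligned by reinforcement learning from human feedback (RLHF), in which a policy is optimized against a learned reward model (Christiano et al., 2017; Ouyang et al., 2022). The policy amplifies whatever that model rewards, including verbosity (Singhal et al., 2024) and agreement with the user (Sharma et al., 2024).

Most remedies require the bias to be named and measured (Chen et al., 2024; Wang et al., 2025). Ng et al. (2025) suggested a way around this requirement. Each labeler responds to all of the latent variables that matter and to some spurious ones. If no spurious variable affects everyone, the variables common to all labelers are exactly the bias-free ones.

Their formulation has $K$ labelers with arbitrary reward functions, but their theorem covers a much narrower case. Rewards must be linear in the latent variables. Every support must carry a continuous distribution of labelers. The estimator is told each labeler's sparsity level and the number of shared variables. This leaves open whether a finite panel with nonlinear preferences reveals its bias-free variables at all.

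There is reason for doubt. Each labeler compresses many variables into one number, and an unknown nonlinear reward can absorb an unknown nonlinear change of coordinates. We show that it generically cannot do so for all labelers at once, as soon as labelers outnumber variables. Specifically, our contributions are:

- We prove that if every nonempty set of latent variables is used by more labelers than it has members, then every simplest model of the data recovers the maximal supports and their intersections (Theorem 1). The only other condition is a bound on ties, which holds generically (Proposition 1).
- For non-nested supports, we characterize exactly when the bias-free variables are generically identifiable (Theorem 2).
- We extend Theorem 1 to comparisons that carry no labeler identities (Theorem 3).
- We prove a linear stability bound, so debiasing proceeds at the rate at which the rewards are learned (Theorem 4).

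## 2 Preliminaries

**Reinforcement Learning from Human Feedback.** Feedback consists of ratings or comparisons. In the model of Bradley and Terry (1952), a labeler with reward $\rho$ prefers $t$ to $t'$ with probability $\sigma(\rho(t)-\rho(t'))$, where $\sigma(x)=1/(1+e^{-x})$. Either kind of feedback determines that labeler's reward up to a constant.

**Causal Representation Learning.** Nonlinearly mixed latent variables cannot be recovered without further structure (Hyvärinen and Pajunen, 1999). Such structure may come from several views (von Kügelgen et al., 2021; Yao et al., 2024) or from sparsity (Moran et al., 2022; Zheng et al., 2022; Lachapelle et al., 2023). We use sparsity, and the latent variables may be statistically dependent. Appendix A gives a further discussion.

## 3 Identifiability Theory

We first assume that feedback is attributed to labelers (Section 3.1), and then drop this assumption (Section 3.2).

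### 3.1 With Access to Labeler Identities

**Formulation.** Following Ng et al. (2025), the data $T\in\mathcal T$ and the ratings satisfy
$$Z=h(T),\qquad R_k=r_k(Z_{A_k})+\xi_k,\qquad k\in[K],\tag{1}$$
where $\xi_k$ is independent centered noise. The *supports* $A_k\subseteq[n]$ are nonempty and cover $[n]$, and $s=\max_k|A_k|$. The variables in $C=\bigcap_kA_k$ are *bias-free* and the others are *spurious*. The supports are *non-nested* if none is a proper subset of another. Repeated supports are allowed.

We take $\mathcal T$ to be a connected $d$-dimensional manifold, $h:\mathcal T\to\mathbb R^n$ a $C^1$ submersion with image $\mathcal Z$, and $r_k\in C^1(\mathbb R^{A_k})$. We assume that $h_B=(h_i)_{i\in B}$ has connected level sets for every $B\subseteq[n]$. This holds, for example, if $T$ is a diffeomorphic image of $Z$ and further nuisance variables that jointly range over a convex open set. Write $\rho_k=r_k\circ h_{A_k}$.

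A *fitted model* consists of a $C^1$ submersion $\hat h:\mathcal T\to\mathbb R^m$, finitely many supports $\hat A_l$ covering $[m]$, and rewards $\hat\rho_l=\hat r_l\circ\hat h_{\hat A_l}$. The dimension $m$ and the functions $\hat r_l$ are arbitrary. We measure the complexity of a model by the number of sets of variables that some labeler may use together, that is, by the sizes of
$$\Delta=\{J:J\subseteq A_k\text{ for some }k\},\qquad \hat\Delta=\{J:J\subseteq\hat A_l\text{ for some }l\}.$$
Let $\hat C$ be the intersection of the inclusion-maximal fitted supports.

A fitted model is *compatible* if every nonempty open subset of $\mathcal T$ contains a nonempty open set on which each $\rho_k$ is a function of some $\hat h_{\hat A_l}$. A model that reproduces each labeler's ratings is compatible. So is one that only reproduces each labeler's preference order. The true model is compatible.

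We say that $\hat Z_{\hat B}=\hat h_{\hat B}(T)$ *identifies* $Z_B$ if $\hat h_{\hat B}=\gamma\circ h_B$ on $\mathcal T$ for a $C^1$ map $\gamma$ with everywhere invertible Jacobian. The map $\gamma$ is then injective whenever $\hat h_{\hat B}$ also has connected level sets, which gives subspace identifiability in the sense of Ng et al.

Finally, a property holds for *generic* rewards if the following is true for all sufficiently large $\nu$, depending only on $n,K,d$. For every choice of $C^1$ functions $r^0_k$, the property holds for $r_k=r_k^0+p_k$ for Lebesgue-almost every tuple of polynomials $p_k$ on $\mathbb R^{A_k}$ of degree at most $\nu$. This is a form of prevalence (Hunt et al., 1992). Fitted models are never required to be generic.

**Theory.** A *grid* is a product $X=X_1\times\dots\times X_n\subseteq\mathcal Z$ of nonempty finite sets of *levels*. Write $X_A=\prod_{i\in A}X_i$.

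**Theorem 1 (Subspace Identifiability with Nonlinear Rewards).** *Consider the process in (1), and suppose that the following assumptions hold:*

- *A1 (Redundancy): every nonempty $I\subseteq[n]$ meets $A_k$ for at least $|I|+1$ labelers $k$.*
- *A2 (No excess ties): every grid with all $|X_i|\le(n+2)^{s+1}$ satisfies*
$$\sum_{k=1}^K\big(|X_{A_k}|-|r_k(X_{A_k})|\big)\le\sum_{i=1}^n|X_i|.$$

*Then every compatible model has $|\hat\Delta|\ge|\Delta|$. If equality holds, then $m=n$, and there is a bijection $\tau$ from the maximal true supports to the maximal fitted supports with the following property. For every nonempty family $\mathcal A$ of maximal true supports,*
$$\hat Z_{\bigcap_{A\in\mathcal A}\tau(A)}\quad\text{identifies}\quad Z_{\bigcap_{A\in\mathcal A}A}.$$
*In particular, if the maximal supports intersect in $C$, then $\hat Z_{\hat C}$ identifies $Z_C$ in every compatible model that minimizes $|\hat\Delta|$.*

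The proof is in Appendix B. It lays a grid in the fitted coordinates and views it in the true ones. A fitted model that is sparse in the wrong way forces labelers to be indifferent between many distinct points. Under A1, it forces more ties than A2 permits.

Assumption A1 is Hall's marriage condition with one labeler to spare, and it can hold with $K=n+1$. Assumption A2 concerns only the true rewards. A grid has $\sum_i|X_i|$ adjustable levels, and each can be tuned to create one tie. A2 says that there are no further coincidences. It fails for linear rewards in two or more variables, but an arbitrarily small perturbation restores it.

**Proposition 1.** *Generic rewards satisfy A2.*

A panel may also contain labelers who violate A1. Call a group of labelers *redundant* if it satisfies A1 on the variables that it uses. There is a unique largest redundant group, possibly empty, which we call the *core* (Lemma 2). It determines what can be learned.

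**Theorem 2 (Exact Condition for Identifiability of $Z_C$).** *Suppose that the supports are non-nested and $\emptyset\ne C\ne[n]$.*

1. *Suppose that every spurious variable is ignored by some labeler in the core. For generic rewards, the functions $\rho_k$ determine the core. Moreover, $\hat Z_{\hat C}$ identifies $Z_C$ in every model that minimizes $|\hat\Delta|$ among those compatible with the core's rewards.*
2. *Otherwise, there is a nonempty set of rewards, open under uniform $C^1$ perturbations, on which $Z_C$ is not identifiable even if $n$ and all supports are known. For these rewards, a model with the same supports and encoder $\phi\circ h$ reproduces every $\rho_k$, where $\phi$ is a diffeomorphism of $\mathbb R^n$ with $\partial\phi_c/\partial z_j\ge1/2$ for some $c\in C$ and $j\notin C$.*

The proof is in Appendix C. One labeler who ignores a bias is thus enough to expose it, provided that this labeler is in the core. When $\mathcal Z$ is bounded, the set in part 2 covers all small polynomial perturbations of a suitable $r^0$, since these can be cut off outside $\mathcal Z$. The condition is therefore necessary and sufficient for generic identifiability.

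For nested supports, Theorem 1 can be applied to each redundant group separately. This determines $Z_C$, as the common part of the recovered blocks, whenever each spurious variable is missing from a maximal support of some redundant group. Any $|A|+1$ labelers with the same support $A$ form such a group. Nesting is therefore harmless when every support has many labelers, as in Ng et al.

### 3.2 Extension to the Case without Access to Labeler Identities

**Formulation.** Preference datasets often omit who made each comparison. If labeler $k$ is drawn with probability $w_k>0$, we observe only
$$P(t\succ t')=\sum_{k=1}^Kw_k\,\sigma\big(\rho_k(t)-\rho_k(t')\big),\qquad t,t'\in\mathcal T.\tag{2}$$
Neither $K$ nor the weights are known. If comparisons are made only within a prompt, $\mathcal T$ is the space of responses to that prompt, and the conclusions hold prompt by prompt.

**Theory.** Pooling preserves the information that Theorem 1 needs.

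**Theorem 3 (Subspace Identifiability from Anonymous Comparisons).** *Let $h$ and the $r_k$ be smooth. Suppose that A1, A2 and the following assumption hold:*

- *A3 (Distinct preferences): on a dense subset of $\mathcal T$, the differentials $d\rho_k$ are nonzero and pairwise non-parallel.*

*Then every smooth fitted model that reproduces (2), with any finite number of labelers and any weights, is compatible. Hence every such model that minimizes $|\hat\Delta|$ satisfies the identification conclusions of Theorem 1.*

The proof, in Appendix D, uses a classical finiteness theorem from web geometry. Assumption A3 is generic unless two labelers have the same one-element support, because at each point of a countable dense set it holds for almost every perturbation.

## 4 Reward Modeling

The theory suggests a surrogate-free version of the two-stage method of Ng et al. For the analysis, we parametrize $\mathcal T$ by $[0,1]^d$ so that $Z$ consists of the first $n$ coordinates. The learner does not know this parametrization. We take $T$ uniform; a density bounded above and below changes only the constants.

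**Stage 1: Estimating Bias-Free Latent Variables.** Let $\mathcal F$ be a *compact class* of fitted models with $K$ labelers. This means that it has finitely many support patterns, and for each pattern the tuples $(\hat h,\hat r_1,\dots,\hat r_K)$ form a compact set under locally uniform $C^1$ convergence. Given $N$ independent rated examples, we minimize over $\mathcal F$
$$\frac1N\sum_{a=1}^N\sum_{k=1}^K\big(R_k^{(a)}-\hat\rho_k(T^{(a)})\big)^2+\lambda|\hat\Delta|.\tag{3}$$

Let $\varepsilon^2=\sum_k\mathbb E(\hat\rho_k(T)-\rho_k(T))^2$ be the squared prediction error of a model. Let $T'$ be a counterfactual version of $T$, obtained by keeping $Z_C$ and redrawing all other coordinates independently.

**Theorem 4 (Linear Stability).** *Suppose that the supports are non-nested and satisfy A1. For generic rewards, the following hold for every compact class $\mathcal F$.*

1. *There is $\varepsilon_0>0$ such that every model in $\mathcal F$ with $\varepsilon<\varepsilon_0$ has $|\hat\Delta|\ge|\Delta|$, and has $|\hat C|=|C|$ in case of equality.*
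2. *For every $\delta>0$ there is $\Lambda<\infty$ such that every model in $\mathcal F$ with $|\hat\Delta|\le|\Delta|$ satisfies*
$$\mathbb P\big(\|\hat h_{\hat C}(T)-\hat h_{\hat C}(T')\|>\Lambda\varepsilon\big)\le\delta.$$

The proof is in Appendix E. It needs a second argument, because uniqueness does not exclude deformations that fit the data to first order.

To apply the theorem, suppose that $\mathcal F$ contains the true model and that the noise is sub-Gaussian. Let $\eta_N$ be the largest deviation over $\mathcal F$ of the empirical loss from its mean. A minimizer of (3) satisfies
$$\varepsilon^2+\lambda|\hat\Delta|\le\lambda|\Delta|+2\eta_N.$$
Choose $\lambda\to0$ with $\eta_N/\lambda\to0$ in probability. By part 1, with probability tending to one, the minimizer has $|\hat\Delta|=|\Delta|$, and hence empirical loss no larger than that of the truth. Standard least-squares bounds then control $\varepsilon$. For example, $\varepsilon=O_P(N^{-\beta/(2\beta+d)})$ if the $\hat\rho_k$ lie in a Hölder ball of smoothness $\beta>d/2$ (van de Geer, 2000). By part 2, the spurious content vanishes at the same rate.

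**Stage 2: Learning Reward Model.** A single reward model is then trained on $\hat Z_{\hat C}$. If it is $\ell$-Lipschitz, its scores on $T$ and $T'$ differ by at most $\ell\Lambda\varepsilon$ with probability at least $1-\delta$.

## 5 Examples

### 5.1 Widely Shared Biases

Suppose that $C\neq\emptyset$, there are $n_S\ge2$ spurious variables, and each labeler ignores exactly one of them. Take $K=n+1$, with each spurious variable ignored by at least one labeler and used by at least two. Any two variables together meet every support, so A1 holds and $Z_C$ is generically identifiable. No smaller panel of this form works. By Theorem 2, the core must contain two different supports, so it uses all $n$ variables.

Linear rewards $r_k(z)=W_k\cdot z$ need many more labelers. Fix $c\in C$, and suppose that fewer than $n-1$ labelers ignore some spurious variable $j$. For almost all weights, there is a vector $v$ orthogonal to those labelers' weights with $v_c\ne0$ and $v_j=0$. Put $\hat z=z-z_jv$. Then
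$$W_k\cdot z=W_k\cdot\hat z+(W_k\cdot v)\hat z_j,$$
so every support is preserved, while $\hat z_c$ depends on $z_j$. Linear rewards thus require $K\ge n_S(n-1)$, even with known supports. With ten bias-free and ten spurious variables, the comparison is 21 labelers against at least 190.

### 5.2 The Choice of Sparsity Penalty

In the same example, $(\rho_1,\dots,\rho_n)$ is a local encoder wherever it has full rank. Its supports are $n$ singletons and one set of size $n$. Their total size is $2n$, less than the true total of $n^2-1$. Counting nonzero Jacobian entries therefore prefers an entangled model. Our criterion rejects this model, since it has $|\hat\Delta|=2^n>|\Delta|$.

### 5.3 Recovering Every Latent Variable

Let the supports be the edges of a cycle on $n\ge3$ variables, with one edge repeated. Then A1 holds, and each variable is the intersection of two supports. By Theorem 1, $n+1$ generic scalar measurements identify all $n$ latent variables individually. No independence, intervention or anchor feature is needed.

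## 6 Conclusion

A finite panel with generic nonlinear preferences reveals its shared latent variables under a counting condition that is exact for non-nested supports. For redundant panels, the result survives the loss of labeler identities and, with attributed ratings, is linearly stable.

The theory uses a continuous model of text, and for nested supports our condition is only sufficient. The stability constants are not explicit and can deteriorate as the rewards approach linearity. We give no efficient algorithm for (3) and report no experiments.

## Appendix A. Extended Discussion of Related Works

### A.1 Mitigating Bias in Reward Models

The model (1) and the idea of equating shared with bias-free variables are due to Ng et al. (2025). Their proof builds on the theory of sparse linear heads of Lachapelle et al. (2023). Finitely many linear heads correspond to dictionary learning, whose uniqueness was studied by Hillar and Sommer (2015). Those arguments work with a linear relation between the true and fitted representations, which is unavailable here. Exactly linear rewards fall under their results rather than ours.

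On finite sets of alternatives, anonymous comparisons need not determine even the average reward (Siththaranjan et al., 2024; Shirali et al., 2025), although two-component Bradley–Terry mixtures are generically identifiable (Zhang et al., 2022). Theorem 3 uses a continuum of alternatives, and needs to recover only the labelers' local indifference surfaces.

### A.2 Latent Variables Identification

Multi-view results recover shared blocks when each view is an invertible function of its latent variables (von Kügelgen et al., 2021; Yao et al., 2024). Here a view is a single number. Moran et al. (2022) require anchor features that depend on one variable each.

Closest in conclusion is the work on Jacobian sparsity (Zheng et al., 2022), including its extension to intersections of supports (Zheng et al., 2026). It minimizes the number of nonzero Jacobian entries, under span conditions that also refer to the estimated model. Our assumptions concern only the true model. Section 5.2 shows that counting entries can fail in our regime.

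Indifferences on grids are a classical tool in conjoint measurement (Luce and Tukey, 1964). Bounding relations by the number of free parameters, as in A2, resembles the predimension inequality of Hrushovski (1993). Proposition 1 follows the transversality method of Sauer et al. (1991), and Lemma 2 is a form of the decomposition of Dulmage and Mendelsohn (1958). The use of first-order rigidity in Theorem 4 is modeled on the theory of frameworks (Asimow and Roth, 1978).

## Appendix B. Proof of Identifiability Theory: With Access to Labeler Identities

### B.1 Technical Lemma

**Lemma 1.** *Assume A1 and A2. Let $V\subseteq\mathbb R^d$ be an open box, and let $\psi$ be a $C^1$ map from $V$ into a box contained in $\mathcal Z$. Suppose that each $\partial_j\psi_i$ vanishes either everywhere or nowhere, and put*
$$D_i=\{j:\partial_j\psi_i\ne0\},\qquad E_k=\bigcup_{i\in A_k}D_i.$$
*Suppose that each $r_k(\psi_{A_k}(y))$ is a function of $y_{B_k}$ for some $B_k\subseteq[d]$. Then every set $J$ with $|J|\le s+1$ that lies in some $E_k$ lies in some $B_l$.*

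*Proof.* Suppose that $J$ lies in no $B_l$. Put $e=|J|\ge1$ and $q=n+2$, and define
$$L=\{k:J\subseteq E_k\},\qquad I=\{i:J\subseteq D_i\}.$$
The set $L$ is nonempty and contains every labeler whose support meets $I$. Hence $|L|\ge|I|+1$, by A1 if $I\neq\emptyset$ and trivially otherwise.

Choose a product set $Y\subseteq V$ with $q$ levels in each coordinate of $J$ and one level in every other coordinate. We can arrange that, for all $i$ and all $y,y'\in Y$,
$$\psi_i(y)=\psi_i(y')\iff y_{D_i}=y'_{D_i}.\tag{4}$$
The implication from right to left holds because $V$ is a box. If $y$ and $y'$ use different levels in a coordinate $j\in D_i$, regard $\psi_i(y)-\psi_i(y')$ as a function of all the levels. Its derivative with respect to the level $y_j$ never vanishes, so its zero set is null. Thus (4) holds for almost every choice of levels.

Let $X_i=\psi_i(Y)$. By (4), $|X_i|=q^{|D_i\cap J|}\le(n+2)^{s+1}$, and therefore
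$$\sum_i|X_i|\le|I|q^e+(n-|I|)q^{e-1}.$$

Fix $k\in L$. By (4), $\psi_{A_k}$ is injective on $Y$, so it produces $q^e$ distinct points of $X_{A_k}$. On these points, $r_k$ takes at most $q^{|B_k\cap J|}\le q^{e-1}$ values. The quantity $|U|-|r_k(U)|$ is nondecreasing in the set $U$, so
$$|X_{A_k}|-|r_k(X_{A_k})|\ge q^e-q^{e-1}.$$

Apply A2 and divide by $q^{e-1}$ to obtain
$$(|I|+1)(q-1)\le|I|q+n-|I|.$$
This says that $q\le n+1$, a contradiction. ∎

### B.2 Proof of Theorem 1

*Step 1: local coordinates.* Any nonempty open subset of $\mathcal T$ contains one on which each $\rho_k$ is a function of $\hat h_{B_k}$ for some $B_k\in\hat\Delta$. After shrinking it, complete $\hat h$ to a $C^1$ chart $y=(y_1,\dots,y_d)$ with $y_j=\hat h_j$ for $j\le m$. Put $\psi=h\circ y^{-1}$.

Consider the derivatives $\partial_j\psi_i$ one at a time. If one is not identically zero, shrink the domain so that it vanishes nowhere. After a final shrinking to a small box, Lemma 1 applies.

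*Step 2: comparing complexities.* Since $D\psi$ has rank $n$, it has a nonzero $n\times n$ minor. A nonzero term in that minor gives an injection $\iota:[n]\to[d]$ with $\iota(i)\in D_i$. Then $\iota(A_k)\subseteq E_k$, so $\iota(A_k)\in\hat\Delta$ by Lemma 1. Thus $\iota(\Delta)\subseteq\hat\Delta$ and $|\Delta|\le|\hat\Delta|$.

Suppose that equality holds. Then $\hat\Delta=\iota(\Delta)$, and counting singletons gives $m=n$. Let $A=A_k$ be maximal, so that $\iota(A)$ is maximal in $\hat\Delta$. If there were $j\in E_k\setminus\iota(A)$, Lemma 1 would put $\iota(A)\cup\{j\}$ in $\hat\Delta$. Hence $E_k=\iota(A)$. With $\tau(A)=\iota(A)$, it follows on this chart that
$$\operatorname{span}\{dh_i:i\in A\}=\operatorname{span}\{d\hat h_j:j\in\tau(A)\},\tag{5}$$
because the left side is contained in the right and the dimensions agree.

*Step 3: a global bijection.* For each size-preserving bijection $\tau$ between the maximal supports, let $\mathcal T_\tau$ be the set where (5) holds for every maximal $A$. These sets are closed, since $h$ and $\hat h$ are $C^1$ submersions. They are disjoint, since different subsets of the $d\hat h_j$ have different spans. There are finitely many of them, and their union is dense by Steps 1 and 2. By connectedness, one of them equals $\mathcal T$.

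*Step 4: intersections.* Let $B=\bigcap_{A\in\mathcal A}A$ and $\hat B=\bigcap_{A\in\mathcal A}\tau(A)$. Intersecting (5) over $\mathcal A$ and using linear independence shows that $dh_B$ and $d\hat h_{\hat B}$ have the same span everywhere. So $\hat h_{\hat B}$ is constant on the connected level sets of $h_B$, and $\hat h_{\hat B}=\gamma\circ h_B$. Local sections of the submersion $h_B$ show that $\gamma$ is $C^1$. Equality of the spans makes its Jacobian invertible.

Finally, the true model is compatible, so every minimizer has $|\hat\Delta|=|\Delta|$. ∎

### B.3 Proof of Proposition 1

Fix sizes $m_i=|X_i|\le(n+2)^{s+1}$ and let $M=\sum_im_i$. Product sets of these sizes are parametrized by the open set $\Omega\subseteq\mathbb R^M$ of strictly increasing lists of levels.

Suppose that one of them violates A2. For each $k$, join the points in each level set of $r_k$ on $X_{A_k}$ by a tree. This gives forests on the index sets $\prod_{i\in A_k}[m_i]$ with at least $M+1$ edges in total. Keep exactly $M+1$ edges. There are finitely many choices of sizes and forests, so we may fix one.

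Let $\mathcal P$ be the space of perturbations. Define the $C^1$ map $G:\Omega\times\mathcal P\to\mathbb R^{M+1}$ by listing the differences of $r_k^0+p_k$ across the edges.

Differences across the edges of a forest can be prescribed freely by choosing the values at its vertices. Each forest involves at most $2M+2$ distinct points, and polynomials of degree $2M+1$ interpolate arbitrary values there. For $\nu\ge2n(n+2)^{s+1}+1$, the derivative of $G$ in $p$ is therefore surjective.

It follows that $G^{-1}(0)$ is a $C^1$ manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ is null. ∎

## Appendix C. Proof of the Exact Condition

### C.1 Technical Lemma

For a group $L$ of labelers, write $A_L=\bigcup_{k\in L}A_k$.

**Lemma 2.** *There is a unique largest redundant group $L^\circ$. With $A^\circ=A_{L^\circ}$, there is an injection $\mu:[K]\setminus L^\circ\to[n]\setminus A^\circ$ such that $\mu(k)\in A_k$.*

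*Proof.* Let $L_1$ and $L_2$ be redundant, and let $\emptyset\ne I\subseteq A_{L_1\cup L_2}$. The labelers of $L_1$ that use $I\cap A_{L_1}$ are distinct from the labelers of $L_2$ that use $I\setminus A_{L_1}$. Adding the two counts shows that $L_1\cup L_2$ is redundant. So $L^\circ$ exists.

If $\mu$ does not exist, Hall's theorem gives a minimal group $L$ outside $L^\circ$ with $|A_L\setminus A^\circ|<|L|$. Let $\emptyset\ne I\subseteq A_L\setminus A^\circ$, and let $L'\subsetneq L$ consist of the members who use no variable of $I$. By minimality,
$$|L'|\le|A_{L'}\setminus A^\circ|\le|A_L\setminus A^\circ|-|I|\le|L|-1-|I|.$$
Thus at least $|I|+1$ members of $L$ use $I$. Adding counts as before shows that $L^\circ\cup L$ is redundant, a contradiction. ∎

### C.2 Proof of Theorem 2

*Part 1.* For generic rewards, the largest rank attained by $(d\rho_k)_{k\in L}$ equals the size of a maximum matching between $L$ and its variables. Indeed, the rank never exceeds this number, and at any fixed point it equals this number for almost every perturbation.

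By Hall's theorem, $A^\circ$ can be matched into $L^\circ$ even after one member is removed. Together with Lemma 2, this shows that the whole panel has rank $|A^\circ|+K-|L^\circ|$, and that removing a core labeler leaves the rank unchanged. Removing any other labeler lowers it, because the core's differentials have rank at most $|A^\circ|$. The functions $\rho_k$ thus determine the core.

The core is nonempty, its supports are non-nested, and by hypothesis they intersect in $C$. Apply Proposition 1 and Theorem 1 to the core, with latent map $h_{A^\circ}$.

*Part 2.* Let the core's rewards be arbitrary. For $k\notin L^\circ$, require $\sup\|\nabla r_k-e_{\mu(k)}\|<\eta$, where $e_i$ denotes a coordinate vector and $\eta$ is small. Define $F:\mathbb R^n\to\mathbb R^n$ by $F_{\mu(k)}(z)=r_k(z_{A_k})$, and $F_i(z)=z_i$ for $i$ outside the range of $\mu$.

A $C^1$ map whose derivative is uniformly close enough to a fixed invertible matrix is a diffeomorphism of $\mathbb R^n$. In particular, $F$ is one. Fix $c\in C$. For the index $j$ chosen below, let $H(z)=z+z_je_c$.

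Suppose first that $c$ is not in the range of $\mu$. By hypothesis, there is a spurious $j$ used by every core labeler, which is vacuous if the core is empty. Put $\phi=F^{-1}\circ H\circ F$. For $k\notin L^\circ$, we have $r_k(\phi_{A_k}(z))=r_k(z_{A_k})$. If the core is nonempty, then $c,j\in A^\circ$ and $\phi_{A^\circ}=H_{A^\circ}$. Each core support contains $c$ and $j$, so $z_{A_k}$ is a function of $\phi_{A_k}(z)$ for $k\in L^\circ$. Every reward is therefore reproduced with its original support.

Suppose instead that $c=\mu(k)$. Then $c\notin A^\circ$, so the core is empty. There is $j\in A_k\setminus C$, since the supports are non-nested and $C\ne[n]$. Put $\hat r_k(z_{A_k})=r_k(z_{A_k})-z_j$ and keep the other rewards. Let $\hat F(z)=F(z)-z_je_c$, whose derivative is close to $H^{-1}$. Then $\phi=\hat F^{-1}\circ F$ reproduces every reward.

In both cases, $D\phi$ is uniformly close to $H$. Hence $\partial\phi_c/\partial z_j\ge1/2$ for small $\eta$. ∎

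## Appendix D. Proof of Identifiability Theory: Without Access to Labeler Identities

### D.1 Technical Lemma

The following is the classical finiteness of the rank of a web (Blaschke and Bol, 1938). We include a proof for completeness.

**Lemma 3.** *Let $u_1,\dots,u_p$ be smooth functions on a connected open set $O\subseteq\mathbb R^d$, with differentials that are everywhere nonzero and pairwise non-parallel. The tuples of smooth functions $g_a:u_a(O)\to\mathbb R$ satisfying $\sum_ag_a\circ u_a=0$ form a finite-dimensional space.*

*Proof.* Differentiating $p$ times expresses
$$\sum_a g_a^{(p)}(u_a)\,(du_a)^{\otimes p}$$
as a linear function, with smooth coefficients, of the vector $\omega=(g_a^{(i)}\circ u_a)_{a\le p,\ 0\le i<p}$.

The tensors $(du_a)^{\otimes p}$ are linearly independent. To isolate the $a$-th, evaluate on vectors $v_b\in\ker du_b\setminus\ker du_a$ for $b\ne a$, together with any $v_a\notin\ker du_a$.

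We can therefore solve for each $g_a^{(p)}\circ u_a$ linearly in terms of $\omega$. So $\omega$ satisfies a homogeneous linear differential equation along every smooth path, and its value at one point determines it. ∎

### D.2 Proof of Theorem 3

Start with any nonempty open subset of $\mathcal T$. By finitely many shrinkings, we can arrange the following:

- A3 holds throughout the set.
- Each $\hat\rho_l$ is constant or has nowhere vanishing differential.
- Any two of the nonconstant functions $\rho_k,\hat\rho_l$ have differentials that are parallel everywhere or nowhere.

Group the nonconstant functions into classes with parallel differentials. On a smaller connected chart $O$, the members of a class are smooth functions of one another. Each class contains at most one true reward.

Suppose that the class of $\rho_k$ contains no fitted reward. Choose class representatives $u_1=\rho_k,u_2,\dots,u_p$. For each fixed $t'$, equating (2) with its fitted counterpart gives a relation $\sum_ag_a\circ u_a=0$ on $O$ in which
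$$g_1(x)=w_k\,\sigma(x-\rho_k(t'))+\text{constant}.$$

The value $\rho_k(t')$ ranges over an interval. The functions $\sigma(x-b)$, for distinct real $b$, are linearly independent modulo constants on any interval, because their meromorphic continuations have distinct poles. This contradicts Lemma 3.

Hence each $\rho_k$ is, on $O$, a function of some $\hat\rho_l$, and so of $\hat h_{\hat A_l}$. The model is compatible. The true model reproduces (2), so every minimizer has $|\hat\Delta|=|\Delta|$, and Theorem 1 applies. ∎

## Appendix E. Proof of Linear Stability

### E.1 Technical Lemma

Let $q=K(K+1)(n+1)+1$. Consider vectors $a_k(u)\in\mathbb R^{A_k}$ indexed by $k\in[K]$ and $u\in[q]^{A_k}$. For $v\in[q]^d$, write $a_k(v)$ for $a_k(v_{A_k})$, padded with zeros to length $n$.

**Lemma 4 (First-Order Rigidity).** *Suppose that the supports are non-nested and satisfy A1. Outside the zero set of a nonzero polynomial in the entries of the $a_k(u)$, the following holds. If $X:[q]^d\to\mathbb R^n$ is such that each*
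$$f_k(v)=a_k(v)\cdot X(v)\tag{6}$$
*depends only on $v_{A_k}$, then each $X_{A_k}(v)$ depends only on $v_{A_k}$.*

*Proof.* The converse implication always holds, so the claim is a lower bound on the rank of a linear system. It suffices to prove it over the field $\mathbb K$ of rational functions over $\mathbb Q$ in the entries $a_{k,i}(u)$, regarded as indeterminates. A nonzero minor then supplies the polynomial.

Let $\mathcal S$ be the space of solutions over $\mathbb K$. Fix a support $A$ and indices $i\in A$ and $j\in[d]\setminus A$. We show that $X_i$ does not depend on $v_j$ for any $X\in\mathcal S$.

Put $L=\{k:A_k=A\}$. For $u\in[q]^A$ and $b\in[K+1]$, let $v(u,b)$ equal $u$ on $A$, $b$ at $j$, and $1$ elsewhere. Fix $X\in\mathcal S$.

*Step 1: an independent block.* Let $\mathbb L\subseteq\mathbb K$ be generated by the entries of $a_l(v(u,b))$ and the values $f_l(v(u,b))$, for all $l\notin L$ and all $u,b$. For $l\notin L$, non-nestedness gives $|A_l\cap A|\le|A|-1$. Therefore
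$$\operatorname{trdeg}_{\mathbb Q}\mathbb L\le K(K+1)(n+1)q^{|A|-1}<q^{|A|}.$$

Consider the $q^{|A|}$ blocks $\alpha(u)=\{a_{k,i'}(u):k\in L,\ i'\in A\}$. If each were algebraically dependent over $\mathbb L$, their union would generate a field of transcendence degree at most
$$\operatorname{trdeg}_{\mathbb Q}\mathbb L+q^{|A|}(|L||A|-1)<q^{|A|}|L||A|$$
over $\mathbb Q$. This is impossible, because the union consists of $q^{|A|}|L||A|$ distinct indeterminates. Fix $u$ such that $\alpha(u)$ is algebraically independent over $\mathbb L$.

Extend $\alpha(u)$ to a transcendence basis of $\mathbb K$ over $\mathbb L$. In characteristic zero, this gives a derivation $\partial_k$ of $\mathbb K$ for each $k\in L$ that sends $a_{k,i}(u)$ to $1$ and vanishes on $\mathbb L$ and on the rest of $\alpha(u)$.

*Step 2: an eigenvalue equation.* Let $v=v(u,b)$. The nonzero entries of the matrix with rows $a_l(v)$ are distinct indeterminates. By A1 and Hall's theorem, it has rank $n$ even after any one row is deleted. So there is a relation $\sum_l\theta_la_l(v)=0$ with $(\theta_l)_{l\in L}\ne0$.

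Apply $\partial_k$ to equation (6) for labeler $l$, multiply by $\theta_l$, and sum over $l$. The terms containing $\partial_kX$ cancel, leaving
$$\theta_kX_i(v)=\sum_{l\in L}\partial_kf_l(v)\,\theta_l,\qquad k\in L.$$
Thus $X_i(v(u,b))$ is an eigenvalue of the matrix $(\partial_kf_l(v))_{k,l\in L}$. This matrix does not depend on $b$ and has at most $K$ eigenvalues. Hence
$$X_i(v(u,b))=X_i(v(u,b'))\quad\text{for some }b\ne b'.\tag{7}$$

*Step 3: symmetry.* We have covered $\mathcal S$ by finitely many subspaces of the form (7). Since $\mathbb K$ is infinite, one of these equalities holds on all of $\mathcal S$.

Permuting the levels of each coordinate, and permuting the indeterminates accordingly, preserves $\mathcal S$. These permutations act transitively on pairs of points that differ exactly in coordinate $j$. The equality therefore holds for every such pair. ∎

### E.2 Proof of Theorem 4

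By Proposition 1, we may assume A2.

*Part 1.* Any sequence in $\mathcal F$ with $\varepsilon\to0$ has a subsequence with a fixed support pattern that converges to a model with $\varepsilon=0$. The limit is compatible on the open cube. By Theorem 1, its pattern has the asserted properties. So no sequence of violating models has $\varepsilon\to0$.

*Part 2.* Models with $\varepsilon=0$ are covered by Theorem 1. For the others, we proceed in four steps.

*Step 1: good levels.* For levels $x=(x_{j,b})\in(0,1)^{d\times q}$, put $t(v)=(x_{j,v_j})_{j\le d}$. Call $x$ *good* if the vectors $a_k(v_{A_k})=\nabla r_k(t(v)_{A_k})$ have no zero entries and avoid the exceptional set of Lemma 4.

For fixed distinct levels and large $\nu$, Hermite interpolation shows that the affine map from the perturbation to these gradients is surjective. By Fubini's theorem, for generic rewards almost every $x$ is good.

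Let $v^\circ=(1,\dots,1)$, and let $v'$ equal $1$ on $C$ and $2$ elsewhere. With $g_k=\hat\rho_k-\rho_k$, define
$$\Lambda(x)=\sup\frac{\|\hat h_{\hat C}(t(v^\circ))-\hat h_{\hat C}(t(v'))\|}{\varepsilon+\max_{k,v}|g_k(t(v))|},\tag{8}$$
where the supremum is over models in $\mathcal F$ with $|\hat\Delta|\le|\Delta|$ and $\varepsilon>0$. We claim that $\Lambda(x)<\infty$ for every good $x$.

Suppose not, and take a sequence along which the ratio diverges. The numerator is bounded, so $\varepsilon\to0$. Pass to a subsequence with a fixed pattern that converges to an exact model $(h^*,r^*)$. Theorem 1 gives $m=n$ and a bijection $\tau$ with $h^*_{\tau(A)}=\gamma_A(z_A)$ for every support $A$.

Each $\hat A_k$ lies in some $\tau(A)$, so $\rho_k$ is a function of $z_A$. Since $x$ is good, $r_k$ depends on all its arguments, and so $A_k\subseteq A$. Non-nestedness gives $A=A_k$. Hence $\hat A_k\subseteq\tau(A_k)$.

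*Step 2: the linearized constraints.* Consider the linear space of arrays
$$\mathcal G=\{Y:[q]^d\to\mathbb R^n\ :\ Y_{\tau(A_k)}(v)\text{ depends only on }v_{A_k}\text{ for all }k\}.$$
Let $\Pi_k$ be the orthogonal projection on $\mathbb R^{[q]^d}$ whose kernel consists of the functions of $v_{A_k}$. Define
$$\Phi_{\hat r}(Y)=\big(\Pi_k[v\mapsto\hat r_k(Y_{\hat A_k}(v))]\big)_{k\le K}.$$
For every $\hat r$, this map vanishes on $\mathcal G$. The array $Y^*=h^*\circ t$ belongs to $\mathcal G$.

Suppose that $D\Phi_{r^*}(Y^*)Y=0$. The map $h^*$ depends only on $z$ and has invertible Jacobian in $z$, so we can write $Y(v)=D_zh^*(t(v))X(v)$. By the chain rule, each $a_k(v)\cdot X(v)$ depends only on $v_{A_k}$. Lemma 4 then shows that
$$Y_{\tau(A)}(v)=D\gamma_A(t(v)_A)\,X_A(v)$$
depends only on $v_A$. Thus $Y\in\mathcal G$. Consequently, there is $\kappa>0$ such that
$$\|D\Phi_{r^*}(Y^*)Y\|\ge2\kappa\|Y\|\qquad\text{for all }Y\perp\mathcal G.$$

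*Step 3: the nonlinear bound.* For a model in our sequence, decompose $Y=\hat h\circ t$ as $Y_\parallel+Y_\perp$, with $Y_\parallel\in\mathcal G$ and $Y_\perp\perp\mathcal G$. Both $Y$ and $Y_\parallel$ tend to $Y^*$, and $\hat r\to r^*$ locally in $C^1$. Integrating the derivative along the segment between them gives, eventually,
$$\kappa\|Y_\perp\|\le\|\Phi_{\hat r}(Y)-\Phi_{\hat r}(Y_\parallel)\|=\|(\Pi_k[g_k\circ t])_k\|\le\sqrt{Kq^d}\,\max_{k,v}|g_k(t(v))|.$$

Every coordinate outside $C$ is missing from some $A_k$, and $\hat C\subseteq\tau(A_k)$ for all $k$. So the $\hat C$-components of $Y_\parallel$ agree at $v^\circ$ and $v'$. The numerator of (8) is therefore at most $2\|Y_\perp\|$, and the ratio stays bounded. This contradiction proves the claim.

*Step 4: averaging.* Draw $x$ uniformly. Then $(t(v^\circ),t(v'))$ has the law of $(T,T')$. The function $\Lambda(x)$ is lower semicontinuous, hence measurable, and it is almost surely finite. Choose $\Lambda_0$ with $\mathbb P(\Lambda(x)>\Lambda_0)\le\delta/2$.

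Each $t(v)$ is uniform, so $\mathbb E\max_{k,v}g_k(t(v))^2\le q^d\varepsilon^2$. By Markov's inequality, the maximum in (8) exceeds $\sqrt{2q^d/\delta}\,\varepsilon$ with probability at most $\delta/2$. The theorem follows with $\Lambda=\Lambda_0\big(1+\sqrt{2q^d/\delta}\big)$. ∎
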